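# THE MINIMAX ERROR OF MODEL-BASED OFF-POLICY EVALUATION WITHOUT STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based off-policy evaluation (OPE) often fits its dynamics model by least squares. Standard guarantees, however, need either accuracy in total variation or dynamics that barely expand distances, and near-deterministic systems with contacts or chaos provide neither. We determine the minimax error of OPE from a frozen model with root-mean-square error $\varepsilon$ and $n$ logged transitions, with no regularity assumption on the dynamics, model, policy or reward. We assume overlap, and that the evaluation policy's state distribution is smooth at a scale $\lambda$ relative to a reference law, which may be singular. With effective horizon $H$ and $\delta=H\varepsilon/\lambda\le1$, the minimax error in normalized value is, up to overlap constants,

$$\min\big\{\delta^{1/2},\ \delta^{3/4}+\sqrt{H/n}\big\}.$$

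The first rate is attained by noising and denoising every prediction of the frozen model. Its own rollouts can have constant error even when $\varepsilon$ is exponentially small in $H$. The second rate is attained by a doubly robust estimator whose critic uses a finer noise level, and no dimension-free amount of data improves the exponent $3/4$. We prove the corresponding law for general smoothness profiles.

## 1 INTRODUCTION

A common way to evaluate a policy before deployment is to fit a one-step model to logged transitions and simulate the policy in it. In continuous control, the measure of model quality usually available is a mean squared error. One would like to know what this number implies about the policy's value.

Existing answers cover a narrow range of systems. The total-variation simulation lemma is vacuous for deterministic dynamics, since distinct point masses are at distance one. Its Wasserstein counterpart needs $\gamma L<1$, where $L$ is the Lipschitz constant of the dynamics (Asadi et al., 2018). Beyond that threshold, value functions are guaranteed only a Hölder exponent of order $(1-\gamma)/\log L$ (Maran et al., 2023), so the resulting bounds require exponentially accurate models.

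Bellman Recursion Diffusion (BRD; Anonymous, 2026) isolates this difficulty. It freezes a one-step model, distills the model's discounted future into a diffusion generator, and bounds generative and dynamics errors separately. Block depth reduces the first error and leaves the second unchanged. Its authors observe that total variation is conservative for their near-deterministic models, and that $\gamma L<1$ can fail for contact-rich locomotion.

We ask how accurately a frozen model determines the value in this regime, and how much is lost by discarding the data once the model is frozen. Both answers depend on a quantity from diffusion modeling: how much information about the evaluation policy's state distribution is destroyed by a small amount of Gaussian noise. Our contributions are:

- **Method.** Denoised rollouts turn squared model error into a KL bound that is linear in the horizon (Theorem 3.1). A correction at a second noise level uses logged transitions to reduce the error further (Theorem 3.2).
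- **Theory.** These two estimators together are minimax optimal in the horizon, model error, smoothness and sample size (Theorem 3.3, our main result). If $\omega(\varepsilon)$ is the optimal error from the frozen model, the optimal error with abundant data is $\omega(\varepsilon\,\omega(\varepsilon))$.
- **Examples.** A Lipschitz density ratio gives the exponents $1/2$ and $3/4$. Overlap alone gives no nontrivial guarantee. Exact distillation of the frozen model can be exponentially worse than denoised rollouts.

## 2 PRELIMINARIES

**Markov decision processes.** States lie in $\mathbb R^D$, actions lie in a standard Borel space, and $x=(s,a)$. The initial law $\mu_0$, evaluation policy $\pi$, reward $r(x)\in[0,1]$ and discount $\gamma\in[1/2,1)$ are known. Put $H=1/(1-\gamma)$. Kernels, policies and rewards are only assumed measurable.

For a state law $d$, let $d\pi$ be the induced state-action law. A transition kernel $P$ has an *occupancy* $d=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t)$ and a *successor law* $\nu$. They are the unique probability solutions of

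$$d=(1-\gamma)\mu_0+\gamma\nu,\qquad \nu=(d\pi)P. \tag{1}$$

The normalized value is $J(P)=\mathbb E_{d\pi}[r]\in[0,1]$. The discounted return is $HJ(P)$.

**Off-policy evaluation.** The true kernel $P$ is unknown. We have a fixed, frozen model $\widehat P$ and $n$ independent transitions $x_i\sim\mu$, $s_i'\sim P(\cdot|x_i)$. We also have a reference law $q$ on states, such as a generative model of the logged next states.

**Diffusion models.** Let $N_\sigma$ be the kernel $s\mapsto s+\sigma\xi$, with $\xi\sim\mathcal N(0,I_D)$. The *exact denoiser* of a law $\rho$ is the posterior kernel

$$R^\rho_\sigma(ds|z)\propto e^{-|z-s|^2/2\sigma^2}\rho(ds).$$

It satisfies $\rho N_\sigma R^\rho_\sigma=\rho$. For any kernel $R$, such as a learned reverse diffusion started at level $\sigma$, define the *denoising loss*

$$\mathcal L_\sigma(\nu,R):=\mathbb E_{z\sim\nu N_\sigma}\,\mathrm{KL}\big(R^\nu_\sigma(\cdot|z)\,\|\,R(\cdot|z)\big).$$

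When $\mathrm{KL}(\nu\|q)<\infty$, the chain rule gives

$$\mathcal L_\sigma(\nu,R^q_\sigma)=\mathrm{KL}(\nu\|q)-\mathrm{KL}(\nu N_\sigma\|qN_\sigma). \tag{2}$$

This is the part of the distribution shift that lies below scale $\sigma$. It can be small while the total shift is large.

## 3 DENOISED MODEL-BASED EVALUATION

Section 3.1 uses the frozen model and a denoiser. Section 3.2 adds the logged transitions, and Section 3.3 shows that the resulting rates are optimal.

### 3.1 The Target: A Denoised Model

**Assumption 1 (Model error).** $\mathbb E_{x\sim d\pi}\,W_2^2\big(P(\cdot|x),\widehat P(\cdot|x)\big)\le\varepsilon^2$, where $\varepsilon>0$.

For deterministic dynamics and models, this is a mean squared error. If $d\pi\le C\mu$, it is at most $C$ times the error under the logging distribution.

A *denoised rollout* uses the kernel $\widehat PN_\sigma R$. Each step predicts the next state, adds noise and denoises.

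**Theorem 3.1 (Simulation lemma for squared error).** *Under Assumption 1, for every $\sigma>0$ and every kernel $R$, the occupancy $\widehat d$ of $\widehat PN_\sigma R$ satisfies*

$$\mathrm{KL}(d\,\|\,\widehat d\,)\le H\Big(\frac{\varepsilon^2}{2\sigma^2}+\mathcal L_\sigma(\nu,R)\Big).$$

Noising followed by exact denoising may change true trajectories completely, but it preserves their occupancy. Once noise is present, a displacement of size $\varepsilon$ costs only $\varepsilon^2/2\sigma^2$ in KL. The argument never tracks the separation of two trajectories, so no Lipschitz constant appears. The denoised kernel can also serve as the frozen teacher in BRD.

### 3.2 Correction at a Second Noise Level

A *profile* is an unbounded nondecreasing function $\Lambda:(0,\infty)\to(0,\infty)$ for which $\Lambda(\sigma)/\sigma^2$ is nonincreasing. The main example is $\Lambda(\sigma)=(\sigma/\lambda)^2$.

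**Assumption 2 (Relative smoothness).** $\mathcal L_\sigma(\nu,R^q_\sigma)\le\Lambda(\sigma)$ for all $\sigma>0$.

**Assumption 3 (Overlap).** $d\pi\le C\mu$ and $q/C\le\nu\le Cq$.

Define the modulus

$$\omega(e):=\max\big\{t\in(0,1]:\ t^2\le H\Lambda(\sqrt H\,e/t)\big\},$$

and from it two error levels and two noise levels:

$$h_1:=\omega(\varepsilon),\qquad h_2:=\omega(\varepsilon h_1),\qquad \sigma_1:=\frac{\sqrt H\varepsilon}{h_1},\qquad \sigma_2:=\frac{\sqrt H\varepsilon h_1}{h_2}.$$

They satisfy $h_1^2\le h_2\le h_1$, and hence $\sigma_2\le\sigma_1$ (Lemma C.3).

Let $\mathcal P$ be the set of kernels that satisfy Assumptions 1–3, each with its own occupancy and successor law. This set is determined without the logged transitions, and it contains the true kernel.

**Algorithm 1: Two-level denoised evaluation**

1. Compute the value of the denoised model, $\widehat J_1:=J(\widehat PN_{\sigma_1}R^q_{\sigma_1})$.
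2. Without using the transitions, choose any *pilot* $\widetilde P\in\mathcal P$. Let $\widetilde d$ and $\widetilde\nu$ be its occupancy and successor law, and let $\widetilde w$ be the density of $\widetilde d\pi$ with respect to $\mu$.
3. Put $K:=N_{\sigma_2}R^{\widetilde\nu}_{\sigma_2}$. Let $V$ be the normalized value function of $\widetilde PK$, and let $g:=KV$ be the critic, so that
$$V(s)=\mathbb E_{a\sim\pi(\cdot|s)}\big[(1-\gamma)r(s,a)+\gamma\widetilde Pg(s,a)\big]. \tag{3}$$
4. Compute
$$\widehat J_2:=J(\widetilde P)+\frac{\gamma H}{n}\sum_{i=1}^n\widetilde w(x_i)\big(g(s_i')-\widetilde Pg(x_i)\big).$$
5. Return $\widehat J_1$ if $h_1\le h_2+\sqrt{H/n}$, and $\widehat J_2$ otherwise.

### 3.3 Theoretical Guarantees

We write $\lesssim$ for inequality up to a factor that depends only on $C$.

**Theorem 3.2 (OPE guarantee).** *Under Assumptions 1 and 2, $|\widehat J_1-J(P)|\le h_1$. If Assumption 3 also holds, $h_1<1$ and $n\ge1$, then*

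$$\big|\mathbb E\widehat J_2-J(P)\big|\lesssim h_2,\qquad \mathrm{Var}(\widehat J_2)\lesssim H/n.$$

In outline, smoothing the critic at level $\sigma$ costs $\sqrt{H\Lambda(\sigma)}$, after which model error moves the value by about $\sqrt H\varepsilon/\sigma$. The data remove all but a fraction $h_1$ of the second term, and $\sigma_2$ balances what remains. A direct Cauchy–Schwarz bound on this remainder loses a factor $\sqrt H$. We avoid that loss with an entropy balance weighted by the critic (Appendix C.4).

Define the minimax risk

$$\mathfrak R_n:=\sup\ \inf_{\widehat J}\ \sup_{P\in\mathcal P}\ \mathbb E\big|\widehat J-J(P)\big|.$$

The outer supremum is over dimensions, action spaces and tuples $(\mu_0,\pi,r,\mu,q,\widehat P)$ with $\mathcal P\ne\emptyset$. The estimator knows this tuple and the parameters $(\gamma,\varepsilon,\Lambda,C)$. For $n=0$, read $\sqrt{H/n}=\infty$.

**Theorem 3.3 (Minimax law).** *For every profile $\Lambda$ and all $C\ge3$, $\gamma\in[1/2,1)$, $\varepsilon>0$ and $n\ge0$,*

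$$\mathfrak R_n\ \asymp\ \min\Big\{\omega(\varepsilon),\ \ \omega\big(\varepsilon\,\omega(\varepsilon)\big)+\sqrt{H/n}\Big\}.$$

*The upper constant depends only on $C$, and the lower constant is absolute. The lower bound holds in dimension $O(\log(n+2))$, with $\mu$ the occupancy of a behavior policy and $q$ the exact law of the logged next states.*

The case $n=0$ gives the cost of freezing. A method that sees only the frozen model and the marginals of the data cannot beat $\omega(\varepsilon)$, whatever its generator or computing budget. Revisiting the transitions is worth as much as shrinking the model error by the factor $\omega(\varepsilon)$. Further rounds of correction cannot improve this in the worst case.

## 4 EXAMPLES

**Smooth density ratios.** Suppose that $\nu=wq$, where $w\ge1/C$ and $|w(s)-w(s')|\le L_w|s-s'|^\eta$ on $\mathbb R^D$, with $0<\eta\le1$. Lemma C.2(i), with $\psi=w$, gives

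$$\mathcal L_\sigma(\nu,R^q_\sigma)\le\tfrac C2L_w^2(D\sigma^2)^\eta=:(\sigma/\lambda)^{2\eta}.$$

The law $q$ is arbitrary and may be supported on contact manifolds or a fractal attractor. Solving for the modulus gives the following rates, each capped at one.

| Density ratio | Frozen model: $h_1$ | With abundant data: $h_2$ |
|---|---|---|
| Lipschitz | $(H\varepsilon/\lambda)^{1/2}$ | $(H\varepsilon/\lambda)^{3/4}$ |
| $\eta$-Hölder | $\sqrt H(\varepsilon/\lambda)^{\eta/(1+\eta)}$ | $h_1^{(1+2\eta)/(1+\eta)}$ |

These rates are sharp over the corresponding classes in Assumption 2.

**Overlap alone.** By (2), Assumption 3 implies Assumption 2 with $\Lambda(\sigma)=\log C+\sigma^2$. For $C\ge3$ this gives $\omega\equiv1$. Under Assumptions 1 and 3 alone, the minimax error is therefore of constant order for every $\varepsilon>0$ and every $n$.

**No behavior model.** Suppose $\nu$ has a finite second moment and a density with finite Fisher information $I$. Take $R=N_\sigma$, so that the rollout only adds noise. Then $\mathcal L_\sigma(\nu,R)$ is the entropy gained from $\nu$ to $\nu N_\sigma$. This is at most $\sigma^2I/2$, by de Bruijn's identity and monotonicity of Fisher information. Choosing $\sigma^2=\varepsilon/\sqrt I$ in Theorem 3.1 gives $\mathrm{KL}(d\|\widehat d)\le H\varepsilon\sqrt I$.

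**Exact distillation.** Ordinary rollouts have no comparable guarantee. The same is true of the fixed point of BRD at any block depth, because it is the occupancy of $\widehat P$.

**Proposition 4.1.** *For $H\ge4$, there are deterministic $4$-Lipschitz maps $P,\widehat P$ on $[0,1]$ and a $4$-Lipschitz reward such that Assumptions 1–3 hold for every profile with $\varepsilon=2^{1-\lfloor H/2\rfloor}$, yet $J(\widehat P)-J(P)\ge1/8$.*

On this instance, $\widehat J_1$ with $\Lambda(\sigma)=\sigma^2$ has error at most $\sqrt{H\varepsilon}$, which is exponentially small in $H$.

## 5 CONCLUSION

Squared model error controls policy value with polynomial dependence on the horizon, even for discontinuous or chaotic dynamics, provided the distribution shift is smooth at fine scales. Denoised rollouts extract the optimal accuracy from a frozen model. For the quadratic profile, logged transitions improve the exponent from $1/2$ to exactly $3/4$.

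# Supplementary Materials

## A LIMITATIONS AND SCOPE

**Cost.** The estimator $\widehat J_1$ can be approximated by Monte Carlo with one model call and one denoising pass per step. The estimator $\widehat J_2$ is information-theoretic. It needs a feasible pilot and its density relative to $\mu$, and we give no efficient method for finding them.

**Assumptions.** Algorithm 1 uses known $\varepsilon$, $\Lambda$, $C$, $\mu$ and $q$. The analysis of $\widehat J_2$ uses the lower bound $\nu\ge q/C$, and we do not know whether it can be removed. Theorem 3.1 needs no overlap and permits an inexact denoiser. Assumption 2 restricts the occupancy, and a stable system may satisfy it only with a large profile. Contraction-based bounds can then be better.

**Lower bounds.** The hard instances are discontinuous, and their state spaces grow with $n$. They do not rule out consistency on a fixed compact state space.

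## B RELATED WORK

**Model error.** The closest guarantees for Wasserstein-accurate models are the Lipschitz bounds of Asadi et al. (2018) and Anonymous (2026, Propositions C.34–C.35). Simchowitz et al. (2025) prove exponential compounding of squared error in imitation learning. Regularity of densities is a classical tool for proving stochastic stability of expanding maps (Keller, 1982). Albergo et al. (2023) balance drift and score errors through a noise level in generative SDEs.

**Noising and denoising.** The marginal-preserving kernel in Theorem 3.1 is the *replica* construction of Block et al. (2023), who use it for behavior cloning with stabilizing controllers. Our proof of that theorem is a short application of their idea to (1). Pedersen et al. (2025) and Liu et al. (2026) stabilize emulators of stationary systems by denoising. There, the law to be preserved generates the training data, whereas in OPE it is the unknown. Du & Chen (2026) preserve a behavior occupancy by design and bound departure from it under policy shift, which is different from bounding prediction error.

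**Off-policy and semiparametric estimation.** The form of $\widehat J_2$ follows doubly robust OPE (Kallus & Uehara, 2022). Its finer noise level is a form of undersmoothing (Newey & Robins, 2018). Van der Laan & Kallus (2026) exploit KL contraction of the occupancy recursion with a realizable ratio class. We use the same underlying convexity, without a statistically learnable class of ratios or values.

Minimax analysis around a black-box fit follows Balakrishnan et al. (2023). Our lower bound uses random-sign mixtures (Robins et al., 2009) and a birthday argument (Mou et al., 2020). To our knowledge, the composed modulus, its matching lower bound and the weighted entropy argument that attains it are new.

## C DETAILED THEORETICAL GUARANTEES

**Organization.** Appendices C.1 and C.2 give notation and three lemmas. Appendices C.3–C.5 prove Theorems 3.1–3.3 in order. Appendix C.6 proves Proposition 4.1.

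### C.1 Notation

Kernels act on measures from the right and on functions from the left. We write $\mathrm{Hel}^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, so that $\mathrm{Hel}^2\le\mathrm{KL}$. Constants in $O(\cdot)$ and $\asymp$ depend only on $C$.

### C.2 Three auxiliary lemmas

**Lemma C.1 (Gaussian shifts).** *Let $f$ be bounded and measurable, $c\in\mathbb R$, and $a=|s-\widetilde s|/t$. Then*

$$|N_tf(s)-N_tf(\widetilde s)|\le a\sqrt{N_t[(f-c)^2](\widetilde s)}+\tfrac{a^2}4\|f-c\|_\infty.$$

*If $0\le f\le1$, the left side is also at most $a/2$.*

*Proof.* The two Gaussian densities $p,\widetilde p$ satisfy $\mathrm{Hel}^2(p,\widetilde p)=2(1-e^{-a^2/8})\le a^2/4$. Integrate $f-c$ against

$$p-\widetilde p=2\sqrt{\widetilde p}\,(\sqrt p-\sqrt{\widetilde p})+(\sqrt p-\sqrt{\widetilde p})^2$$

and apply Cauchy–Schwarz. The second claim follows from Pinsker's inequality, since $\mathrm{KL}(p\|\widetilde p)=a^2/2$. □

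**Lemma C.2 (Denoising loss and conditional variance).**

*(i) If $\nu=wq$ with $w\ge1/C$, and $S\sim q$, then for every measurable $\psi$,*

$$\mathcal L_t(\nu,R^q_t)\le\tfrac C2\,\mathbb E\big(w(S)-\psi(S+t\xi)\big)^2.$$

*(ii) Let $\nu,\widetilde\nu$ be successor laws of two kernels in $\mathcal P$, with $\nu=v\widetilde\nu$. If $\widetilde S\sim\widetilde\nu$, then*

$$\mathbb E\,\mathrm{Var}\big(v(\widetilde S)\mid\widetilde S+t\xi\big)\lesssim\Lambda(t).$$

*Proof.* (i) Put $\bar w=\mathbb E[w(S)\mid S+t\xi]$. Bayes' rule gives

$$\mathcal L_t(\nu,R_t^q)=\mathbb E[w\log(w/\bar w)-w+\bar w].$$

The second derivative of $y\log y$ is at most $C$ for $y\ge1/C$, so this is at most $\frac C2\mathbb E(w-\bar w)^2$. Conditional expectation minimizes squared error.

(ii) Put $\bar v_t=R^{\widetilde\nu}_tv$. At each $z$, the density of $R^\nu_t$ with respect to $R^{\widetilde\nu}_t$ is $v/\bar v_t(z)$. Both $v$ and $\bar v_t$ lie in $[C^{-2},C^2]$. Hence, at each $z$,

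$$\mathrm{Var}(v\mid z)\lesssim\mathrm{Hel}^2(R^\nu_t,R^{\widetilde\nu}_t)\le2\,\mathrm{KL}(R^\nu_t\|R^q_t)+2\,\mathrm{KL}(R^{\widetilde\nu}_t\|R^q_t).$$

Average over $\widetilde\nu N_t\le C^2\nu N_t$ and apply Assumption 2 to both laws. □

**Lemma C.3 (The modulus).** *We have $h_1^2\le h_2\le h_1$. For $i=1,2$, we have $h_i^2\le H\Lambda(\sigma_i)$, with equality if $h_1<1$. For all $\sigma,\ell>0$,*

$$\Lambda(\ell)\min\{1,\sigma^2/\ell^2\}\le\Lambda(\sigma). \tag{4}$$

*Proof.* The two monotonicity conditions on $\Lambda$ imply (4) and continuity. In the inequality defining $\omega(e)$, the left side increases from zero in $t$, while the right side is positive and nonincreasing. The maximum therefore exists and gives equality whenever it is below one. Since $\omega$ is nondecreasing, $h_2\le h_1$. Finally, $t=h_1^2$ is feasible for $e=\varepsilon h_1$, because $h_1^4\le h_1^2\le H\Lambda(\sigma_1)$. □

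### C.3 The simulation lemma

*Proof of Theorem 3.1. Step 1 (an equivalent true chain).* Let $P'=PN_\sigma R^\nu_\sigma$. Then $(d\pi)P'=\nu N_\sigma R^\nu_\sigma=\nu$. By uniqueness in (1), $P'$ has occupancy $d$.

*Step 2 (one transition).* Record the intermediate noised state $z$ in both $P'$ and $\widehat PN_\sigma R$. The KL divergence between the two laws of $(z,s')$ given $x$ is

$$k(x)=\mathrm{KL}\big(PN_\sigma(\cdot|x)\,\|\,\widehat PN_\sigma(\cdot|x)\big)+\mathbb E_{z\sim PN_\sigma(\cdot|x)}\mathrm{KL}\big(R^\nu_\sigma(\cdot|z)\,\|\,R(\cdot|z)\big).$$

Joint convexity of KL over an optimal coupling bounds the first term by $W_2^2(P(\cdot|x),\widehat P(\cdot|x))/2\sigma^2$. If $x\sim d\pi$, then $z\sim\nu N_\sigma$. Thus $\mathbb E_{d\pi}k\le\varepsilon^2/2\sigma^2+\mathcal L_\sigma(\nu,R)$.

*Step 3 (geometric stopping).* Stop both chains at an independent time $\tau$ with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. Their final states have laws $d$ and $\widehat d$. Data processing and the chain rule give

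$$\mathrm{KL}(d\|\widehat d)\le\sum_{t\ge0}\gamma^{t+1}\,\mathbb E_{P'}k(x_t)=\gamma H\,\mathbb E_{d\pi}k.\qquad\square$$

### C.4 The corrected estimator

*Proof of Theorem 3.2.* The first claim is trivial if $h_1=1$. Assume $h_1<1$. Lemma C.3 gives

$$\kappa:=\frac{h_1^2}H=\frac{\varepsilon^2}{\sigma_1^2}=\Lambda(\sigma_1)\le\frac{h_2}H,\qquad \Lambda(\sigma_2)=\frac{h_2^2}H,\qquad \frac\varepsilon{\sigma_2}=\frac{h_2}{h_1\sqrt H}\le\frac1{\sqrt H}. \tag{5}$$

At level $\sigma_1$, Theorem 3.1 bounds the KL divergence by $3h_1^2/2$. Pinsker's inequality gives $|\widehat J_1-J(P)|\le h_1$. We turn to $\widehat J_2$.

*Step 1 (coupling and ratios).* Draw $X\sim\widetilde d\pi$. Given $X$, draw $(S,\widetilde S)$ from a measurably chosen optimal coupling of $P(\cdot|X)$ and $\widetilde P(\cdot|X)$. Then $\widetilde S\sim\widetilde\nu$.

Write $\nu=v\widetilde\nu$ and $\gamma\widetilde\nu=p\widetilde d$, where $v\in[C^{-2},C^2]$ and $p\in[0,1]$. By (1),

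$$d=u\widetilde d,\qquad u:=1+p(v-1)\in[C^{-2},C^2].$$

Inside expectations, $u$ is evaluated at the state of $X$, and $v$ at $\widetilde S$. Assumption 1 for both kernels, the triangle inequality and $\widetilde d\le C^2d$ give

$$\mathbb E|S-\widetilde S|^2\lesssim\varepsilon^2. \tag{6}$$

For every bounded $f$,

$$\mathbb E[u\,f(S)]=\int f\,d\nu=\mathbb E[v\,f(\widetilde S)]. \tag{7}$$

Let $\Phi(y)=y-1-\log y$, with Bregman divergence

$$B(y,y')=\Phi(y)-\Phi(y')-\Phi'(y')(y-y').$$

On $[C^{-2},C^2]$, both $\Phi$ and $\Phi'$ are bounded and Lipschitz, and $B(y,y')\asymp(y-y')^2$. Convexity and $\Phi(1)=0$ give $\Phi(u(s))\le p(s)\Phi(v(s))$. Therefore

$$\mathfrak m:=\gamma\Phi(v)\widetilde\nu-\Phi(u)\widetilde d$$

is a nonnegative measure, and

$$G:=\mathbb E\Phi(v)-\mathbb E\Phi(u)=\mathfrak m(\mathbb R^D)+(1-\gamma)\mathbb E\Phi(v)\ge0. \tag{8}$$

*Step 2 (entropy balance at the coarse level).* With $\xi$ an independent standard Gaussian, put

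$$\bar v=R^{\widetilde\nu}_{\sigma_1}v,\qquad U=\bar v(\widetilde S+\sigma_1\xi),\qquad \varphi=N_{\sigma_1}[\Phi'\circ\bar v].$$

Then $\varphi(\widetilde S)=\mathbb E[\Phi'(U)\mid X,S,\widetilde S]$. Expanding $B$ and applying (7) gives

$$\mathbb EB(u,U)+G-\mathbb EB(v,U)=\mathbb E[(v-u)\varphi(\widetilde S)]=\mathbb E\big[u\,(\varphi(S)-\varphi(\widetilde S))\big]. \tag{9}$$

Lemma C.2(ii) gives $\mathbb E(v-U)^2\lesssim\kappa$. Set $A^2=\mathbb E(u-U)^2$. Apply Lemma C.1 conditionally, with $f=\Phi'\circ\bar v$ and $c=\Phi'(u)$. By (6) and Cauchy–Schwarz,

$$\mathbb E|\varphi(S)-\varphi(\widetilde S)|\lesssim\sqrt\kappa A+\kappa.$$

Hence (9) gives $A^2+G\lesssim\kappa+\sqrt\kappa A$. Since $G\ge0$, it follows that $A^2\lesssim\kappa$. The triangle and Jensen inequalities now yield

$$G+\mathbb E(u-v)^2+\mathbb E\big(\Phi'(u)-\varphi(\widetilde S)\big)^2+\mathbb E|\varphi(S)-\varphi(\widetilde S)|\lesssim\kappa. \tag{10}$$

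*Step 3 (the critic at the fine level).* Since $\widetilde\nu K=\widetilde\nu$, the kernel $\widetilde PK$ has occupancy $\widetilde d$. Thus $\int V\,d\mu_0=J(\widetilde P)$. Also $0\le V\le1$, so Lemma C.1 and (6) give

$$\mathbb E\big(g(S)-g(\widetilde S)\big)^2\lesssim\varepsilon^2/\sigma_2^2. \tag{11}$$

Let $Z=\widetilde S+\sigma_2\xi'$ with fresh Gaussian noise, and draw $S'\sim R^{\widetilde\nu}_{\sigma_2}(\cdot|Z)$. Then $S'\sim\widetilde\nu$, and

$$\widetilde Pg(X),\quad g(\widetilde S),\quad R^{\widetilde\nu}_{\sigma_2}V(Z),\quad V(S')$$

is a martingale. The bracket in (3) lies in $[0,1]$ and differs from $\widetilde Pg$ by at most $1/H$. By (1) and Jensen's inequality,

$$\int V^2d\widetilde\nu-\frac1H\le\int V^2d\widetilde d\le\mathbb E\big(\widetilde Pg(X)\big)^2+\frac2H.$$

The second moments of the martingale increments therefore sum to at most $3/H$. In particular,

$$\mathbb E\big(g(\widetilde S)-\widetilde Pg(X)\big)^2\le\frac3H,\qquad \mathbb E\,\mathrm{Var}\big(V(\widetilde S)\mid Z\big)\le\frac3H. \tag{12}$$

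Let $F$ be either the identity or $\Phi$. Lemma C.2(ii), (12) and Cauchy–Schwarz give

$$\Big|\int F(v)(V-g)\,d\widetilde\nu\Big|=\Big|\mathbb E\,\mathrm{Cov}\big(F(v),V(\widetilde S)\mid Z\big)\Big|\lesssim\sqrt{\frac{\Lambda(\sigma_2)}H}=\frac{h_2}H. \tag{13}$$

*Step 4 (the bias identity).* Computing $\mathbb E_{s\sim d}V(s)$ from (3) and from (1) gives

$$(1-\gamma)J(P)+\gamma\,\mathbb E[u\,g(\widetilde S)]=(1-\gamma)J(\widetilde P)+\gamma\int V\,d\nu.$$

Moreover, $\mathbb E\widehat J_2=J(\widetilde P)+\gamma H\,\mathbb E[g(S)-g(\widetilde S)]$. Using (7) with $f=g$,

$$J(P)-\mathbb E\widehat J_2=\gamma H\int v\,(V-g)\,d\widetilde\nu+\gamma HT,\qquad T:=\mathbb E\big[(u-1)(g(S)-g(\widetilde S))\big].$$

The first term is $O(h_2)$ by (13). It remains to prove $|T|\lesssim h_2/H$.

*Step 5 (entropy balance weighted by the critic).* Because $u-1=u\Phi'(u)$, we have $T=T_1+T_2-T_3$, where

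$$\begin{aligned}
T_1&=\mathbb E\big[u\,(\Phi'(u)-\varphi(\widetilde S))\,(g(S)-g(\widetilde S))\big],\\
T_2&=\mathbb E\big[u\,(\varphi(S)g(S)-\varphi(\widetilde S)g(\widetilde S))\big],\\
T_3&=\mathbb E\big[u\,(\varphi(S)-\varphi(\widetilde S))\,g(S)\big].
\end{aligned}$$

By (5), (10) and (11), $|T_1|\lesssim\sqrt\kappa\,\varepsilon/\sigma_2=h_2/H$ and $|T_3|\lesssim\kappa\le h_2/H$.

By (7), $T_2=\mathbb E[(v-u)\varphi(\widetilde S)g(\widetilde S)]$. Substitute

$$(v-u)\varphi(\widetilde S)=\Phi(v)-\Phi(u)-B(v,u)+(v-u)\big(\varphi(\widetilde S)-\Phi'(u)\big).$$

The last two terms have expected absolute value $O(\kappa)$ by (10). Hence

$$T_2=\mathbb E[\Phi(v)g(\widetilde S)]-\mathbb E[\Phi(u)g(\widetilde S)]+O(\kappa).$$

Apply (13) to the first expectation. Apply the Bellman equation (3) to the second, which is valid because $u$ does not depend on the action. This gives

$$\gamma T_2=\int V\,d\mathfrak m+(1-\gamma)\,\mathbb E[\Phi(u)r(X)]+O(h_2/H).$$

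Both explicit terms are nonnegative. Since $V,r\le1$ and $\mathbb E\Phi(u)\le\mathbb E\Phi(v)$, equation (8) bounds their sum by $G\lesssim\kappa$. Thus $|T|\lesssim h_2/H$, which proves the bias bound.

*Step 6 (variance).* Using $\widetilde w\le C$, (5), (11) and (12),

$$\mathrm{Var}(\widehat J_2)\le\frac{CH^2}n\,\mathbb E\big(g(S)-\widetilde Pg(X)\big)^2\lesssim\frac{H^2}n\Big(\frac{\varepsilon^2}{\sigma_2^2}+\frac1H\Big)\lesssim\frac Hn.\qquad\square$$

### C.5 The minimax law

*Proof of Theorem 3.3.* The upper bound follows from Theorem 3.2. In the case $h_1=1$, we have $h_2=1$, and $\widehat J_1$ suffices.

For the lower bound, one small model error will create a hidden imbalance, and a second will convert it into a change of value. Each error looks like independent random signs, and the value depends only on their correlation.

*Step 1 (tilted segments).* For $|c|\le1$, let $\mathsf T_\ell(c)$ have density $(1+cy/\ell)/2\ell$ on $[-\ell,\ell]$. Under this law, $\mathbb E\,\mathrm{sgn}(y)=c/2$. Its distribution function differs from the uniform one by at most $|c|/4$, so the quantile coupling gives

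$$W_2\big(\mathsf T_\ell(c),\mathsf T_\ell(0)\big)\le|c|\ell/2. \tag{14}$$

A mixture of these laws, for fixed $\ell$, is $\mathsf T_\ell$ at the mean tilt.

*Step 2 (instances).* Fix an integer $N\ge1$, a number $0<b\le h_1/2$, and $\beta=h_2/h_1\le1$. Actions are $a\in\{\pm1\}$. The behavior policy is uniform, and $\pi$ always plays $+1$. For $\theta\in\{\pm1\}$ and $\alpha\in\{\pm1\}^N$, define $P_{\theta,\alpha}$ as follows.

| Stage | State | Next state |
|---|---|---|
| 0 | label $j\in\{1,\dots,N\}$ | $(j,y)$, with $y\sim\mathsf T_{\sigma_1}(ab\alpha_j)$ |
| 1 | $(j,y)$ | $(j,\chi)$, with $\chi=\mathrm{sgn}(y)$ |
| 2 | $(j,\chi)$ | $y'\sim\mathsf T_{\sigma_2}(\beta\theta\alpha_j\chi)$ |
| 3 | $y'$ | $\chi'=\mathrm{sgn}(y')$ |
| 4 | $\chi'$ | absorbing |

The initial label is uniform. The reward is one at $\chi'=+1$ and zero elsewhere. The frozen model is the same chain with every tilt set to zero.

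The state space consists of $3N+3$ pieces, each a point or a segment. Choose $\sigma_0$ with $\Lambda(\sigma_0)\ge2$, and let $D=\lceil\log_2(3N+3)\rceil$. Center the pieces at distinct vertices of a cube in $\mathbb R^D$, large enough that their mutual distances are at least $2\sqrt D\sigma_0$. Outside the pieces, all kernels are the identity.

Under the behavior policy, both tilts average to zero, so every stage is uniformly distributed. Its state-action occupancy $\mu$ and its successor law $q=\mu P_{\theta,\alpha}$ therefore do not depend on $(\theta,\alpha)$.

*Step 3 (model error and overlap).* Stages 0 and 2 each have occupancy at most $1/H$. By (14), the squared model error is at most

$$\frac{b^2\sigma_1^2+\beta^2\sigma_2^2}{4H}\le\frac{\varepsilon^2}{16}+\frac{\varepsilon^2}4\le\varepsilon^2.$$

On stages 1 through 4, the density $w$ of $\nu$ with respect to $q$ equals, respectively,

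$$1+\frac{b\alpha_jy}{\sigma_1},\qquad 1+\frac{b\alpha_j\chi}2,\qquad 1+\frac{\theta\beta b\,y'}{2\sigma_2},\qquad 1+\frac{\theta\beta b\,\chi'}4.$$

All these values lie in $[1/2,3/2]$, and $d\pi\le3\mu$. Assumptions 1 and 3 hold.

*Step 4 (smoothness).* Apply Lemma C.2(i) with constant $2$ and the following predictor $\psi(z)$. Find the piece nearest to $z$. If it is a segment of half-length less than $\sigma$, output one. Otherwise output $w$ at the nearest point of that piece.

By Markov's inequality, the piece is misidentified with probability at most $\min\{1,\sigma^2/\sigma_0^2\}$. The squared error is then at most one. On a segment of half-length $\ell$ and tilt $c$, correct identification contributes at most $c^2\min\{1,\sigma^2/\ell^2\}$. On a point it contributes zero. Stages 1 and 3 each have $q$-mass at most $1/H$. Hence

$$\mathcal L_\sigma(\nu,R^q_\sigma)\le\frac{h_1^2}{4H}\min\Big\{1,\frac{\sigma^2}{\sigma_1^2}\Big\}+\frac{h_2^2}{16H}\min\Big\{1,\frac{\sigma^2}{\sigma_2^2}\Big\}+\min\Big\{1,\frac{\sigma^2}{\sigma_0^2}\Big\}.$$

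By Lemma C.3, this is at most $(\frac14+\frac1{16}+\frac12)\Lambda(\sigma)$. Thus every $P_{\theta,\alpha}$ belongs to $\mathcal P$.

*Step 5 (the floor $h_2$).* Take $b=h_1/2$ and $N=\max\{1,n^2\}$. Then, for every $\alpha$,

$$J(P_{\theta,\alpha})=\gamma^4\Big(\frac12+\frac{\theta h_2}{16}\Big).$$

Draw $\alpha$ uniformly. With probability at least $1/2$, no label occurs twice among $x_1,\dots,x_n$. Given such inputs, the next states depend on the parameters only through $\alpha_j$ at stage 0 and $\theta\alpha_j$ at stage 2, for distinct labels $j$. These are independent uniform signs for either value of $\theta$.

The two mixture laws of the data are therefore within total variation $1/2$. Le Cam's two-point bound says that the risk is at least half the value gap times one minus this distance. It gives

$$\mathfrak R_n\ge\gamma^4h_2/32\ge h_2/512.$$

*Step 6 (the sampling term).* Now take $N=1$ and $\alpha_1=\theta$. Make stage 2 absorbing, with reward $\mathbf 1\{\chi=+1\}$. Steps 2–4 still apply after dropping the later stages. Set $b=\frac12\min\{h_1,\sqrt{H/n}\}$. The two values are $\gamma^2(1/2+\theta b/4)$.

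Only stage 0 carries information about $\theta$, and it has $\mu$-mass $1/H$. Bounding KL by the chi-square divergence gives $\mathrm{KL}(\mathsf T_\ell(b)\|\mathsf T_\ell(-b))\le8b^2/3$. The two data laws thus have KL divergence at most $8nb^2/3H\le2/3$, and total variation below $3/5$. Le Cam's bound gives

$$\mathfrak R_n\ge\gamma^2b/10\ge\min\{h_1,\sqrt{H/n}\}/80.$$

*Step 7 (combine).* The theorem follows from Steps 5 and 6, since

$$\max\big\{h_2,\ \min\{h_1,\sqrt{H/n}\}\big\}\ge\tfrac12\min\big\{h_1,\ h_2+\sqrt{H/n}\big\}.\qquad\square$$

### C.6 Failure of ordinary rollouts

*Proof of Proposition 4.1.* Use one action and the tent map $f(s)=1-|2s-1|$. Let $\mu_0=\mu=q$ be uniform on $[0,1]$. This law is invariant, so $\nu=q$ and Assumptions 2 and 3 hold. For $r(s)=(1-4s)_+$, the true value is $1/8$.

Let $k=\lfloor H/2\rfloor-1$, and divide $[0,1]$ into cells of length $2^{-k}$. Let $\psi$ send the left half of each cell to its left endpoint and stretch the right half linearly over the cell. It is $2$-Lipschitz, fixes the grid, and moves points by at most $2^{-k-1}$. The model $\widehat f=f\circ\psi$ is therefore $4$-Lipschitz, and $|\widehat f-f|\le2^{-k}=\varepsilon$.

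With probability $1/2$, the initial state lies in the left half of a cell. The model trajectory then satisfies $s_t\in2^{t-k}\mathbb Z$ for $1\le t\le k$, and $s_t=0$ for all $t\ge k+1$. Consequently,

$$J(\widehat P)\ge\tfrac12\gamma^{k+1}\ge\tfrac12\Big(1-\frac{k+1}H\Big)\ge\tfrac14.\qquad\square$$
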